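\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The price of temporal correlation for orthogonal subspace methods in joint sparsity recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subspace methods for multiple measurement vectors (MMV) use only the column space of the data, so their noiseless performance is unaffected by invertible temporal mixing of the snapshots. Their known error bounds nevertheless deteriorate as the snapshots become correlated. We determine when this can be avoided. For every measurement matrix, with $s$ nonzero rows and $L$ snapshots, the best noise amplification constant of any subspace method is exactly $1/\sigma_{(L+1)s}$, where $\sigma_k$ is the smallest singular value on $k$-sparse vectors. At high signal-to-noise ratio, within the algebraic uniqueness bound, it is exactly $1/\sigma_{s+L(s-L)}$. The same constants are optimal for an arbitrary estimator that must be accurate after every temporal filter. The proof is a linear version of Kirszbraun's extension theorem. A polynomial-time reweighting algorithm achieves such a bound under a restricted isometry condition of the optimal order $O(sL)$. With fewer measurements $M$, the optimal amplification for data of condition number $\alpha$ is $1+\alpha s/M$ up to logarithmic factors, and Gaussian matrices attain it.
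\end{abstract}

\section{Introduction}
The multiple measurement vector (MMV) model collects $L$ snapshots of a signal in the equation
\begin{equation}\label{model}
Y=\Phi X+E.
\end{equation}
Here $\Phi$ is a known $M\times N$ matrix, $X$ is an $N\times L$ matrix with at most $s$ nonzero rows, and $E$ is noise. When $E=0$, the matrix $X$ is the unique sparsest solution under the algebraic bound \cite{Chen,Davies}
\begin{equation}\label{limit}
s<\frac{\spark(\Phi)+\rank(Y)-1}{2}.
\end{equation}
This bound depends only on the rank, however strongly the snapshots are correlated. We ask what remains of that insensitivity when noise is present.

Existing algorithms fall into two families. The first extends single-vector methods, as in mixed norm minimization \cite{Eldar} and simultaneous hard thresholding pursuit \cite{Foucart}. Under a restricted isometry property (RIP) of order $O(s)$, these produce an estimate $W$ with
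\begin{equation}\label{frob}
\|W-X\|_F\le C\|E\|_F .
\end{equation}
For correlated snapshots, much of the information lies in small combinations of the columns, such as frame differences or the innovations of an autoregressive process. The error allowed by (\ref{frob}) can exceed these combinations even when they are observed without noise. The guarantee that protects them is
\begin{equation}\label{filter}
\|(W-X)v\|_2\le C\|Ev\|_2\qquad\text{for every temporal filter } v,
\end{equation}
that is, $(W-X)^*(W-X)\preceq C^2E^*E$.

The second family works with the subspace spanned by the data. It includes rank aware pursuits \cite{Davies,SSMP}, extensions of MUSIC \cite{Kim,Lee}, optimization on a manifold \cite{Petrosyan}, and the algorithm OSNST+HT+$f$-FB of Han, Li and Lu \cite{Han}, which was designed for temporally correlated signals. The noise analyses in \cite{Lee,SSMP} require the signal subspace to be estimated accurately. The bound in \cite{Han} has the form (\ref{frob}) for arbitrary noise, but both its constant and its isometry condition involve the largest condition number of a feasible matrix. That quantity is infinite for $L\ge2$: adding $thv^*$, with $0\ne h\in\ker\Phi$ and $t\to\infty$, sends one singular value to infinity and keeps the others bounded. It is natural to ask whether a better analysis, or a better subspace method, can remove the condition number altogether.

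We answer this question for all subspace methods at once. Let $\sigma_k$ be the smallest singular value of $\Phi$ on $k$-sparse vectors.
\begin{itemize}
\item The best constant in (\ref{frob}) for a subspace method, and the best constant in (\ref{filter}) for any estimator, both equal $1/\sigma_{(L+1)s}$ (Theorem \ref{main}). A bounded constant therefore costs on the order of $sL\log(N/(sL))$ measurements.
\item If the noise is small relative to the data in every temporal direction, both constants equal $1/\sigma_{s+L(s-L)}$ (Theorem \ref{snr}). Thus the stable counterpart of (\ref{limit}) has the additional condition $\spark(\Phi)>s+L(s-L)$.
\item A polynomial-time subspace algorithm attains (\ref{filter}), up to an arbitrarily small tolerance, under RIP of order $17sL$ (Theorem \ref{alg}). It needs no assumption on the rank, the conditioning or the noise level.
\item With fewer measurements, the best constant for data of condition number $\alpha$ is $1+\alpha s/M$ up to logarithmic factors (Theorems \ref{lower} and \ref{upper}).
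\end{itemize}

For $L=1$, it is known that stable decoding is governed by the lower isometry constant on differences of model vectors \cite{Bourrier}, and the sharp constant $1/\sigma_{2s}$ follows from Kirszbraun's theorem \cite{Kirszbraun}. Condition (\ref{filter}) asks in addition that the decoder be \emph{linear} on the column space of $Y$. We obtain linearity by combining the usual duality proof of Kirszbraun's theorem with a classical determinantal identity. Identities of this kind underlie volume sampling \cite{Derezinski}, and related eigenvalue inequalities appear in \cite{Blekherman}. To our knowledge, the four results above are new for $L\ge2$.

\section{Stability of subspace decoders}
\subsection{Notations}
The field $\F$ is $\R$ or $\mathbb C$. Throughout, $\rank(\Phi)=M<N$ and $s,L\le M$. As in \cite{Han}, the data matrix $Y$ has rank $L$. Its condition number is $\alpha(Y)$. The columns of $\Phi$ are $\phi_i$, and $\spark(\Phi)$ is the least number of dependent columns. We write $\Sigma_k$ for the vectors in $\F^N$ with at most $k$ nonzero entries, and $\F^T$ for those supported on $T$. A \emph{cone} is a nonempty set closed under multiplication by all scalars. The orthogonal projection onto $\ker V$ is $P_V$, and the corank of a projection is the dimension of its kernel. The all-ones vector is $\one$. Logarithms are natural unless a base is shown.

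\begin{definition}
The lower restricted singular value of order $k$ is
\[
\sigma_k=\min\{\|\Phi h\|_2:\ h\in\Sigma_k,\ \|h\|_2=1\}.
\]
\end{definition}
Thus $\sigma_k>0$ exactly when $k<\spark(\Phi)$, and $\sigma_k^2\ge1-\delta_k$ for the restricted isometry constant $\delta_k$. For the matrix $(\Phi\Phi^*)^{-1/2}\Phi$ one has $\sigma_k^2=1-\gamma_k$, where $\gamma_k$ is the preconditioned constant used in \cite{Han}. We set $1/0=\infty$.

\subsection{Decoder framework}
\begin{definition}
A \emph{subspace decoder} is a map $Y\mapsto\Delta(Y)\in\F^{N\times L}$ such that $\Delta(YB)=\Delta(Y)B$ for every invertible $B\in\F^{L\times L}$.
\end{definition}
Any method that chooses a support from the column space of $Y$ and then solves least squares is a subspace decoder. Each iterate of OSNST+HT+$f$-FB is one as well. Indeed, replacing $Y$ by $YB$ multiplies its feasible iterates by $B$, which leaves their column spaces and hence the selected indices unchanged.

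\begin{definition}
Consider pairs $(X,Y)$ with $X$ $s$-row-sparse and $\rank(Y)=L$, and put $E=Y-\Phi X$. The \emph{optimal constant} of a class of pairs is the infimum of those $C$ for which some subspace decoder satisfies $\|\Delta(Y)-X\|_F\le C\|E\|_F$ on the class. It is denoted by
\begin{itemize}
\item $C_{\rm all}$ for the class of all pairs;
\item $C_{\rm snr}(\nu)$ for the pairs with $\|Ev\|_2\le\nu\|Yv\|_2$ for all $v$;
\item $C_{\rm cond}(\alpha)$ for the pairs with $\alpha(Y)\le\alpha$.
\end{itemize}
\end{definition}
The first two classes are \emph{invariant}, meaning closed under $(X,Y)\mapsto(XB,YB)$ for invertible $B$.

\begin{lemma}\label{equiv}
For an invariant class and a constant $C$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some subspace decoder satisfies (\ref{frob}) on the class.
\item[(b)] For each $Y$ there is a $W$ that satisfies (\ref{filter}) for all $X$ with $(X,Y)$ in the class.
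\end{enumerate}
\end{lemma}
\begin{proof}
Assume (a) and let $W=\Delta(Y)$. Then $\|(W-X)B\|_F\le C\|EB\|_F$ for all invertible $B$. Letting $B\to ve_1^*$ gives (b). Conversely, fix a basis $Y_0$ of each $L$-dimensional subspace of $\F^M$, take $W_0$ from (b), and define $\Delta(Y_0B)=W_0B$. Squaring (\ref{filter}) and summing over the columns of $B$ gives (a).
\end{proof}

\subsection{Stability analysis}
The first lemma writes a projection of corank $r$ as a sum of positive semidefinite matrices, each supported on $r+1$ coordinates.

\begin{lemma}\label{jacobi}
Let $V\in\F^{r\times n}$. For $J=\{a_0<\dots<a_r\}$, let $w_J\in\F^n$ have entry $(-1)^i\det V_{J\setminus\{a_i\}}$ at position $a_i$ and vanish outside $J$. Then
\begin{equation}\label{identity}
\sum_{|J|=r+1}w_Jw_J^*=\det(VV^*)\,P_V .
\end{equation}
\end{lemma}
\begin{proof}
For $u\in\F^n$, place the row $u^*$ on top of $V$. The Gram determinant of the resulting rows is $\det(VV^*)\|P_Vu\|_2^2$. By the Cauchy--Binet formula and expansion along the first row, it also equals $\sum_J|u^*w_J|^2$. For $r=0$, empty determinants are $1$.
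\end{proof}

\begin{lemma}\label{dual}
Let $\K\subset\F^N$ be a cone and let $C,\mu\ge0$. Suppose that
\begin{equation}\label{dualcond}
\|ZP\|_F^2\le C^2\|\Phi ZP\|_F^2+\mu\|Z\|_F^2
\end{equation}
for every $n$, every $Z\in\F^{N\times n}$ with columns in $\K$, and every orthogonal projection $P$ on $\F^n$ of corank at most $L$. Then for every $Y\in\F^{M\times L}$, of any rank, there is a $W\in\F^{N\times L}$ with
\[
\|Wv-x\|_2^2\le C^2\|Yv-\Phi x\|_2^2+\mu\|x\|_2^2\qquad(v\in\F^L,\ x\in\K).
\]
\end{lemma}
\begin{proof}
Let $f_{v,x}(W)$ be the left side minus the right side. It is a smooth convex function of $W$. The constraints $f_{e_l,0}\le0$, $1\le l\le L$, define a compact set. It therefore suffices to satisfy any finite family $f_a=f_{v_a,x_a}\le0$ that includes them.

The function $\max_af_a$ is coercive, so it attains its minimum. Suppose that the minimum is positive. At a minimizer, some convex combination of the gradients of the active $f_a$ vanishes. By convexity, the same combination $\sum_a\lambda_af_a$ is positive everywhere.

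Let $V$ and $Z$ have columns $\sqrt{\lambda_a}\,v_a$ and $\sqrt{\lambda_a}\,x_a$, and take $W=ZV^\dagger$. Then $WV-Z=-ZP_V$ and
\[
\|YV-\Phi Z\|_F\ge\|(YV-\Phi Z)P_V\|_F=\|\Phi ZP_V\|_F .
\]
Since $P_V$ has corank at most $L$, (\ref{dualcond}) gives $\sum_a\lambda_af_a(W)\le0$, a contradiction.
\end{proof}

\begin{lemma}[Linear extension]\label{extension}
Let $\K$ be a cone, and suppose that $\|h\|_2\le C\|\Phi h\|_2$ whenever $h$ is a sum of $L+1$ elements of $\K$. Then for every $Y$ there is a $W$ with
\begin{equation}\label{ext}
\|Wv-x\|_2\le C\|Yv-\Phi x\|_2\qquad(v\in\F^L,\ x\in\K).
\end{equation}
\end{lemma}
\begin{proof}
A projection $P$ of corank $r\le L$ equals $P_V$ for a matrix $V$ with $r$ orthonormal rows. If the columns of $Z$ lie in $\K$, each $Zw_J$ is a sum of at most $L+1$ elements of $\K$. By Lemma \ref{jacobi},
\[
\|ZP\|_F^2=\sum_J\|Zw_J\|_2^2\le C^2\sum_J\|\Phi Zw_J\|_2^2=C^2\|\Phi ZP\|_F^2 .
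\]
Apply Lemma \ref{dual} with $\mu=0$.
\end{proof}

\begin{theorem}\label{main}
For every $\Phi$, $s$ and $L$,
\[
C_{\rm all}=\frac1{\sigma_{(L+1)s}} .
\]
This is also the best constant with which any estimator can guarantee (\ref{filter}). When finite, it is attained.
\end{theorem}
\begin{proof}
By Lemma \ref{equiv} it is enough to treat (\ref{filter}). For the upper bound, apply Lemma \ref{extension} with $\K=\Sigma_s$ and put $x=Xv$.

Conversely, suppose that (\ref{filter}) can be guaranteed with constant $C$. Taking $X=xv^*/\|v\|_2^2$ gives (\ref{ext}) for $x\in\Sigma_s$ and $v\ne0$, and continuity gives it for $v=0$. Write any $h\in\Sigma_{(L+1)s}$ as $x_0+\dots+x_L$ with $x_a\in\Sigma_s$. Choose $Y$ of rank $L$ and vectors $v_a$ such that $Yv_a=\Phi x_a$ for $1\le a\le L$. Then (\ref{ext}) forces $Wv_a=x_a$. With $v=v_1+\dots+v_L$ and $x=-x_0$, it reads $\|h\|_2\le C\|\Phi h\|_2$.
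\end{proof}

For fixed $Y$ and $W$, inequality (\ref{filter}) is a closed condition on $X$. Hence the constant is unchanged if the nonzero rows of $X$ are required to be in general position. The rank does help when the noise is small in every direction.

\begin{theorem}\label{snr}
Let $L\le s$, and suppose that (\ref{limit}) holds with $\rank(Y)=L$. There is a $\nu_0>0$, depending only on $\Phi$, $s$ and $L$, such that
\[
C_{\rm snr}(\nu)=\frac1{\sigma_{s+L(s-L)}}\qquad(0<\nu\le\nu_0).
\]
This is also the best constant in (\ref{filter}) for any estimator on the same class.
\end{theorem}
\begin{proof}
Again it is enough to treat (\ref{filter}). Call $X$ admissible for $Y$ if $(X,Y)$ is in the class. For the upper bound we may assume $Y^*Y=I$, by invariance.

We claim that for small $\nu$, uniformly in such $Y$, some set $T$ of $L$ indices lies in the support of every admissible $X$. Otherwise there are counterexamples with $\nu_j\to0$ and $Y_j\to Y$. After passing to a subsequence, the family $\mathcal S$ of supports of admissible matrices is the same nonempty family for all $j$. For $S\in\mathcal S$, the columns of $Y_j$ are within $\nu_j$ of the range of $\Phi_S$. Hence $Y=\Phi X_S$ for some $X_S$ supported on $S$. By (\ref{limit}), all the $X_S$ coincide. This common matrix has rank $L$, so its support has at least $L$ elements and lies in every $S\in\mathcal S$. This contradiction proves the claim.

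For admissible $X$, all vectors $Xv$ now lie in the cone $\K=\F^T+\Sigma_{s-L}$. A sum of $L+1$ elements of $\K$ has at most
\[
L+(L+1)(s-L)=s+L(s-L)
\]
nonzero entries. Lemma \ref{extension} gives the upper bound.

For the lower bound, let $h\in\Sigma_{s+L(s-L)}$. Choose $T$ with $|T|=L$ so that $h=x_0+\dots+x_L$ with $x_a\in\F^T+\Sigma_{s-L}$. By (\ref{limit}), $\Phi_T$ is injective, so there is an $X_0$ supported on $T$ for which $\Phi X_0$ has orthonormal columns. Set $Y=\Phi X_0+t\Phi[x_1,\dots,x_L]$. For small $t>0$, the matrices
\[
X_0+tx_ae_a^*\quad(1\le a\le L),\qquad X_0-tx_0\one^*/L
\]
are all admissible. Write the estimate as $X_0+tW$. Applying (\ref{filter}) to the first $L$ matrices with $v=e_a$ gives $We_a=x_a$. Applying it to the last with $v=\one$ gives $\|h\|_2\le C\|\Phi h\|_2$.
\end{proof}

For $L=s$, the constant is that of least squares on a known support, as MUSIC achieves. For $L$ near $s/2$, about $s^2/4$ measurements are necessary for any finite constant.

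\begin{corollary}\label{count}
Let $k=(L+1)s\le N/4$ and $m=\lfloor k/2\rfloor$. If $\|\phi_i\|_2\le1$ for all $i$ and $C_{\rm all}\le C$, then
\[
M\ge\frac{m\log(N/(4m))}{4\log(1+2C)} .
\]
Conversely, $O(k\log(N/k))$ rows with independent $\mathcal N(0,1/M)$ entries give $C_{\rm all}\le2$ with high probability.
\end{corollary}
\begin{proof}
There are at least $(N/(4m))^{m/2}$ index sets of size $m$ whose pairwise intersections have fewer than $m/2$ elements \cite[Ch.~10]{FR}. Averaging over signs shows that each supports a vector $x$ with entries $\pm m^{-1/2}$ and $\|\Phi x\|_2\le1$. These vectors are at mutual distance at least $1$. By Theorem \ref{main}, their images are at mutual distance at least $1/C$. By volume comparison, there are at most $(1+2C)^{2M}$ such points in the unit ball. The converse is Theorem \ref{main} combined with the RIP of Gaussian matrices \cite[Ch.~9]{FR}.
\end{proof}

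\section{Orthogonal subspace reweighting algorithm}
\subsection{Algorithm framework}
The estimate of Lemma \ref{extension} is defined by exponentially many supports. To obtain an efficient method, we keep the idea of \cite{Han} of scoring indices by the rows of an orthonormalized feasible iterate, and we replace hard selection by weights $\omega_i\in\{1,2,4,\dots\}$. With $D=\operatorname{diag}(\omega_i-1)$ and a tolerance $\epsilon>0$, define
\begin{equation}\label{iterate}
\begin{gathered}
A=(I+\Phi D\Phi^*)^{-1},\qquad R=AY,\qquad W=D\Phi^*R,\\
G=Y^*AY+\epsilon^2Y^*Y,\qquad \theta_i=\omega_i\,\phi_i^*RG^{-1}R^*\phi_i .
\end{gathered}
\end{equation}
Then $Y=\Phi W+R$, and $Y^*AY=R^*A^{-1}R$ gives
\begin{equation}\label{gram}
G=R^*\Phi D\Phi^*R+R^*R+\epsilon^2Y^*Y .
\end{equation}
Thus $G$ is the Gram matrix of the stack of $D^{1/2}\Phi^*R$, $R$ and $\epsilon Y$. After this stack is orthonormalized, its $i$-th row has squared norm $(1-1/\omega_i)\theta_i$. The scores $\theta_i$ do not change when $Y$ is replaced by $YB$, so Algorithm 1 is a subspace decoder.

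\begin{center}
\begin{tabular}{l}\toprule
{\bf Algorithm 1} \ Orthogonal subspace reweighting\\ \midrule
{\bf Input:} $\Phi$, $Y$, $s$, $\eta\in(0,1]$, $\epsilon>0$;\\
{\bf Output:} $W$;\\
{\bf Initialize:} $\tau=\eta/s$, $\omega_i=1$ for all $i$; compute (\ref{iterate});\\
{\bf While} some $i$ has $\theta_i>\tau$, or has $\omega_i>1$ and $\theta_i<\tau/4$, {\bf do}\\
\qquad take the first such $i$;\\
\qquad double $\omega_i$ if $\theta_i>\tau$, and halve it otherwise;\\
\qquad update (\ref{iterate});\\
{\bf end while}\\ \bottomrule
\end{tabular}
\end{center}

With rank-one updates, an iteration costs $O(MN+NL^2)$ arithmetic operations. Reweighting by temporally whitened row norms goes back to Zhang and Rao \cite{Zhang}. For one snapshot, Axiotis and Sviridenko \cite{Axiotis} used adaptive regularization to obtain output sparsity linear in the restricted condition number, as we do below.

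\subsection{Convergence analysis}
In this subsection $\|\phi_i\|_2\le1$ for all $i$.

\begin{lemma}\label{stop}
Algorithm 1 stops after at most $(8sL/\eta)\log(1+\epsilon^{-2})$ iterations. Its output has at most $8sL/\eta$ nonzero rows.
\end{lemma}
\begin{proof}
Put $b_i=\phi_i^*A\phi_i$. From $A\preceq(I+(\omega_i-1)\phi_i\phi_i^*)^{-1}$ we get $\omega_ib_i\le1$. If $\omega_i$ is replaced by $(1+t)\omega_i$, the Sherman--Morrison formula shows that $\det G$ is multiplied by
\[
1-\frac{t\,\theta_i}{1+t\,\omega_ib_i}.
\]
For a doubling, $t=1$ and this factor is at most $1-\theta_i/2\le e^{-\tau/2}$. For a halving, $t=-1/2$ and it is at most $1+\theta_i\le e^{\tau/4}$. Hence each iteration decreases
\[
\log\det G-\log\det(\epsilon^2Y^*Y)+\frac{3\tau}{8}\sum_i\log_2\omega_i
\]
by at least $\tau/8$. This quantity is nonnegative and starts at $L\log(1+\epsilon^{-2})$, which proves the first assertion.

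Multiplying (\ref{gram}) by $G^{-1}$ and taking traces gives $\sum_i(1-1/\omega_i)\theta_i\le L$. At termination, every index with $\omega_i>1$ contributes at least $\tau/8$ to this sum. All other rows of $W$ vanish.
\end{proof}

\begin{theorem}\label{alg}
Let $k=s+\lfloor8sL/\eta\rfloor$ and suppose that $\sigma_k^2>\eta$. If $Y=\Phi X+E$ with $X$ $s$-row-sparse, then the output of Algorithm 1 satisfies
\[
(W-X)^*(W-X)\preceq\frac{E^*E+\epsilon^2Y^*Y}{\sigma_k^2-\eta}.
\]
\end{theorem}
\begin{proof}
Let $S$ be the support of $X$. Fix $v$, and put $h=(W-X)v$, $r=Rv$, $g=\Phi^*r$ and $q=v^*Gv$. At termination, the Cauchy--Schwarz inequality gives $\omega_i|g_i|^2\le\theta_iq\le\tau q$. Therefore
\begin{equation}\label{small}
\sum_{i\in S}\omega_i|g_i|^2\le\eta q .
\end{equation}
We have $Ev=r+\Phi h$, and $h_i=(\omega_i-1)g_i$ for $i\notin S$. Consequently,
\[
\|Ev\|_2^2\ge\|\Phi h\|_2^2+\|r\|_2^2+2\sum_{i\notin S}(\omega_i-1)|g_i|^2-2\|g_S\|_2\|h\|_2 .
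\]
By (\ref{gram}), $q=\|r\|_2^2+\sum_i(\omega_i-1)|g_i|^2+\epsilon^2\|Yv\|_2^2$. Using also $2\|g_S\|_2\|h\|_2\le\eta^{-1}\|g_S\|_2^2+\eta\|h\|_2^2$, we obtain
\[
\|Ev\|_2^2+\epsilon^2\|Yv\|_2^2\ge\|\Phi h\|_2^2-\eta\|h\|_2^2+q-\sum_{i\in S}(\omega_i-1+\eta^{-1})|g_i|^2 .
\]
Since $\omega_i-1+\eta^{-1}\le\omega_i/\eta$, the last sum is at most $q$ by (\ref{small}). Lemma \ref{stop} gives $h\in\Sigma_k$, so the right side is at least $(\sigma_k^2-\eta)\|h\|_2^2$.
\end{proof}

In particular, with $\eta=1/2$, the condition $\delta_{17sL}\le1/4$ gives $\|(W-X)v\|_2\le2\|Ev\|_2+2\epsilon\|Yv\|_2$ for all $v$. By Theorem \ref{main}, the order $17sL$ cannot be reduced below $(L+1)s$.

\section{Stability with fewer measurements}
When $M<(L+1)s$, Theorem \ref{main} shows that the error bound of a subspace decoder must depend on the conditioning. Orthonormalizing $Y$ and applying a decoder that satisfies (\ref{frob}) gives a constant $O(\alpha)$. We show that the optimal constant is smaller by a factor of about $M/s$.

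\subsection{Lower bound}
\begin{theorem}\label{lower}
Let $L<s$, let $\|\phi_i\|_2\le\beta$ for all $i$, and suppose that $n=\lceil(M+1)/(s-L)\rceil\le L+1$. Then $C_{\rm cond}(\alpha)\ge\alpha/(\beta n)$ for every $\alpha>1$.
\end{theorem}
\begin{proof}
Note that $n\ge2$. Take $0\ne h\in\ker\Phi$ supported on a set of $M+1$ indices. Split this set uniformly at random into $n$ groups of fixed sizes at most $s-L$, and let $Z=[x_1,\dots,x_n]$ hold the restrictions of $h$ to the groups. If $p$ is the probability that two given indices share a group, then
\[
\mathbb E\|\Phi Z\|_F^2=p\|\Phi h\|_2^2+(1-p)\sum_i|h_i|^2\|\phi_i\|_2^2\le\beta^2\|h\|_2^2 .
\]
Fix a splitting with $\|\Phi Z\|_F\le\beta\|h\|_2$. Choose $V=[v_1,\dots,v_n]\in\F^{L\times n}$ with $V^*V=I-\one\one^*/n$, and let $Y_1=\Phi ZV^*$. Then $\sum_av_a=0$, $0<\|v_a\|_2\le1$ and $\|Y_1\|_F\le\beta\|h\|_2$. Also $Y_1v_a=\Phi x_a$, because $\Phi Z\one=0$.

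Let $X_0$ have $L$ nonzero rows, with $\Phi X_0$ having orthonormal columns. Fix $1<\alpha'<\alpha$, and take $t>0$ so small that $Y=\Phi X_0+tY_1$ has $\alpha(Y)\le\alpha/\alpha'$. Let $\Delta$ be a subspace decoder with constant $C$ on the class, and write $\Delta(Y)=X_0+tW$. For each $a$, let $\Pi_a$ be the orthogonal projection onto $v_a$, and set
\[
X=X_0+tx_av_a^*/\|v_a\|_2^2,\qquad B=\alpha'\Pi_a+(I-\Pi_a).
\]
The pair $(XB,YB)$ belongs to the class, and its noise is $tY_1(I-\Pi_a)$. Hence
\[
\alpha't\|Wv_a-x_a\|_2=\|(\Delta(YB)-XB)v_a\|_2\le Ct\beta\|h\|_2 .
\]
Since $\sum_a(Wv_a-x_a)=-h$, summing gives $\alpha'\le Cn\beta$. Let $\alpha'\to\alpha$.
\end{proof}

\subsection{Upper bound for Gaussian matrices}
In this subsection $\F=\R$, $L\le s$, and $\Phi$ has independent $\mathcal N(0,1/M)$ entries. The integer $k\ge2$ satisfies $M\ge C_0ks\log N$, where $C_0$ is a sufficiently large absolute constant. We use a property that supplements the RIP: on the span of many sparse vectors, $\Phi$ can contract only a few directions.

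\begin{lemma}\label{gauss}
With probability at least $1-2e^{-cM}$, where $c>0$ is absolute, the following hold.
\begin{enumerate}
\item[(i)] $\frac12\|h\|_2\le\|\Phi h\|_2\le2\|h\|_2$ for all $h\in\Sigma_{(k+1)s}$.
\item[(ii)] Let $|T|\le ks$, and let $Z$ have $m\le kL$ unit columns in $\R^T+\Sigma_s$, at most $2L$ of them distinct. Then $\|Zb\|_2\le2\|\Phi Zb\|_2+\|b\|_2$ for all $b$ in a subspace of $\R^m$ of codimension at most $m/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the Gaussian RIP. For (ii), first fix a subspace $\mathcal H\subset\R^N$ of dimension $d\le M/16$ and an integer $1\le j\le d$. In an orthonormal basis, $\sqrt M\,\Phi|_{\mathcal H}$ is a standard Gaussian matrix $\Gamma$. The minimum of $\|\Gamma O\|_F$ over $d\times j$ matrices $O$ with orthonormal columns is a $1$-Lipschitz function of $\Gamma$. Gordon's bound $\mathbb E\sigma_{\min}(\Gamma)\ge\sqrt M-\sqrt d$ shows that its mean is at least $\frac34\sqrt{jM}$. Gaussian concentration (see \cite[Chs.~8--9]{FR} for these facts) gives
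\begin{equation}\label{few}
\mathbb P\big(\Phi|_{\mathcal H}\text{ has at least $j$ singular values below }\tfrac12\big)\le e^{-jM/32}.
\end{equation}

Let $\mathcal M$ be a union of $(5\sqrt N)^{-1}$-nets of the unit balls of the spaces $\R^S$, $|S|=s$. We can arrange $|\mathcal M|\le N^s(11\sqrt N)^s\le N^{6s}$. Apply (\ref{few}) with $j=\lfloor m/k\rfloor+1$ to every space
\[
\mathcal H=\R^T+\operatorname{span}(x_1,\dots,x_m),
\]
where $|T|\le ks$ and the $x_a\in\mathcal M$ take at most $2L$ values. These spaces have dimension at most $ks+2L\le M/16$, and the event in (\ref{few}) is empty if $j$ exceeds the dimension. For each $m$ there are at most $N^{2ks+6sm}\le N^{8ksj}$ of them. Thus, outside an event of probability at most $kLe^{-M/64}$, each has a subspace of codimension at most $m/k$ on which $\|h\|_2\le2\|\Phi h\|_2$.

Given $Z$ as in (ii), round the part of each column outside $T$ to the net of a coordinate space containing it, treating equal columns alike. Call the result $\widetilde Z$. Since $m\le N$, part (i) gives
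\[
\|(Z-\widetilde Z)b\|_2\le\tfrac15\|b\|_2,\qquad\|\Phi(Z-\widetilde Z)b\|_2\le\tfrac25\|b\|_2 .
\]
The inequality $\|\widetilde Zb\|_2\le2\|\Phi\widetilde Zb\|_2$ holds on a subspace of codimension at most $m/k$, and (ii) follows.
\end{proof}

\begin{lemma}\label{trace}
On the event of Lemma \ref{gauss}, condition (\ref{dualcond}) holds for every cone $\K=\R^T+\Sigma_s$ with $|T|\le ks$, with $C^2=8$ and $\mu=576(1+\log2L)/k$.
\end{lemma}
\begin{proof}
Let $Z=[z_1,\dots,z_n]$ have columns in $\K$. Put $Q(h)=\|h\|_2^2-8\|\Phi h\|_2^2$ and $H=Z^*(I-8\Phi^*\Phi)Z$. We must show that $\tr(PH)\le\mu\|Z\|_F^2$.

\emph{Step 1: $n\le2L$.} We prove the bound with $\mu/2$, for every orthogonal projection $P$. Normalize $\|Z\|_F=1$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$. Since $\tr(PH)\le\sum_j\max(\lambda_j,0)$, it suffices to show that $\lambda_j\le288/(kj)$.

We use Maurey's sampling argument. Let $m=\lceil kj/2\rceil\le kL$, and draw $a_1,\dots,a_m$ independently with probabilities $\|z_a\|_2^2$. Let $\bar Z$ have columns $z_{a_i}/\|z_{a_i}\|_2$. For $u\in\R^n$, define
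\[
b(u)_i=\frac{u_{a_i}}{m\|z_{a_i}\|_2},\qquad \xi(u)=\bar Zb(u)-Zu,\qquad q(u)=\|b(u)\|_2^2+\|\xi(u)\|_2^2+\|\Phi\xi(u)\|_2^2 .
\]
The vector $\bar Zb(u)$ is an average of $m$ independent vectors with mean $Zu$. Bounding variances by second moments and using (i), we get $\mathbb Eq(u)\le(1+1+4)\|u\|_2^2/m$.

Let $\mathcal U$ be the span of the first $j$ eigenvectors of $H$. Fix a sample for which the quadratic form $q$ has trace at most $6j/m$ on $\mathcal U$. Since $k\ge2$, we have $\lfloor m/k\rfloor\le j/2$. Hence the inequality of (ii) for $\bar Z$ holds at $b(u)$ for all $u$ in a subspace of $\mathcal U$ of dimension at least $j/2$. That subspace contains a unit vector $u$ with $q(u)\le12/m\le24/(kj)$. For this $u$,
\[
\|Zu\|_2\le2\|\Phi Zu\|_2+2\|\Phi\xi(u)\|_2+\|b(u)\|_2+\|\xi(u)\|_2\le2\|\Phi Zu\|_2+\sqrt{6q(u)} .
\]
Squaring gives $\lambda_j\le Q(Zu)\le12q(u)\le288/(kj)$.

\emph{Step 2: arbitrary $n$.} The reduction is a form of rescaled volume sampling \cite{Derezinski}. Write $P=P_V$, where $V=[v_1,\dots,v_n]$ has $r\le L$ orthonormal rows. An index with $v_a=0$ splits off from $P$ and contributes $Q(z_a)\le0$, by (i). We may therefore assume that $r\ge1$ and all $v_a\ne0$.

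Draw $2r$ indices independently with probabilities $p_a=\|v_a\|_2^2/r$. Let $V'$ and $Z'$ have the corresponding columns $v_a/\sqrt{p_a}$ and $z_a/\sqrt{p_a}$, and let $w'_J$ be the vectors of Lemma \ref{jacobi} for $V'$. By that lemma, Step 1 and the Cauchy--Binet formula,
\begin{equation}\label{sample}
\sum_{|J|=r+1}Q(Z'w'_J)\le\frac\mu2\sum_{|J|=r}\det(V'_J)^2\sum_{i=1}^{2r}\|z'_i\|_2^2 .
\end{equation}
The vector $Z'w'_J$ is alternating and multilinear in its $r+1$ pairs $(v'_i,z'_i)$. So the probabilities cancel in the expectation, repeated indices contribute zero, and
\[
\mathbb EQ(Z'w'_J)=(r+1)!\sum_{|J'|=r+1}Q(Zw_{J'})=(r+1)!\,\tr(PH).
\]
On the right of (\ref{sample}), the expectation of $\det(V'_J)^2$ given the $i$-th draw is $r!$. For $i\notin J$ this follows from $\det(VV^*)=1$. For $i\in J$ it follows from $\|v'_i\|_2^2=r$ and
\[
\sum_{|J'|=r-1}\det[v,V_{J'}]^2=\det(I+vv^*)-1=\|v\|_2^2 .
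\]
Also $\mathbb E\|z'_i\|_2^2=\|Z\|_F^2$. Taking expectations in (\ref{sample}) yields
\[
\frac{(2r)!}{(r-1)!}\,\tr(PH)\le\frac\mu2\cdot\frac{(2r)!}{r!}\cdot2r\,\|Z\|_F^2 ,
\]
which is the assertion.
\end{proof}

\begin{theorem}\label{upper}
With probability at least $1-2e^{-cM}$, there is a subspace decoder such that, for all $s$-row-sparse $X$ and all $Y=\Phi X+E$ of rank $L$,
\[
\|\Delta(Y)-X\|_F\le\Big(5+48\sqrt{1+\log2L}\;\frac{\alpha(Y)}{k}\Big)\|E\|_F .
\]
\end{theorem}
\begin{proof}
Work on the event of Lemma \ref{gauss}, and fix an orthonormal basis $U$ of each $L$-dimensional subspace of $\R^M$. For $|T|\le(k+1)s$, let $W_T$ be the least squares fit to $U$ with rows supported on $T$, and put $\rho(T)=\|U-\Phi W_T\|_F^2$.

Let $T_0=\emptyset$ and $T_{j+1}=T_j\cup S_j$, where $S_j$ minimizes $\rho(T_j\cup S)$ over $|S|\le s$. The decrements $\rho(T_j)-\rho(T_{j+1})$, $1\le j\le k$, sum to at most $\rho(T_1)$. Hence some $T=T_j$ has $|T|\le ks$ and
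\begin{equation}\label{gain}
\rho(T)-\rho(T\cup S)\le\rho(T_1)/k\qquad(|S|\le s).
\end{equation}
Put $R=U-\Phi W_T$. Lemmas \ref{dual} and \ref{trace} give a matrix $W'$ with
\begin{equation}\label{approx}
\|W'v-x\|_2^2\le8\|Rv-\Phi x\|_2^2+\mu\|x\|_2^2\qquad(v\in\R^L,\ x\in\R^T+\Sigma_s).
\end{equation}
Define $\Delta(UB)=(W_T+W')B$.

Now let $Y=UB=\Phi X+E$, let $S$ be the support of $X$, and put $F=W_{T\cup S}-W_T$. Then $\|\Phi F\|_F^2=\rho(T)-\rho(T\cup S)$ and $\rho(T_1)\le\|EB^{-1}\|_F^2$. By (\ref{gain}) and (i),
\[
\|FB\|_F\le\frac{2}{\sqrt k}\|B\|_2\|B^{-1}\|_2\|E\|_F=\frac{2\alpha(Y)}{\sqrt k}\|E\|_F .
\]
The matrices $\Phi(W_{T\cup S}B-X)$ and $(R-\Phi F)B$ are the projections of $E$ onto the range of $\Phi_{T\cup S}$ and onto its orthogonal complement. Applying (\ref{approx}) to each column $v$ of $B$, with $x=Fv$, we conclude that
\[
\|\Delta(Y)-X\|_F\le\|(W'-F)B\|_F+\|W_{T\cup S}B-X\|_F\le(\sqrt8+2)\|E\|_F+\sqrt\mu\,\|FB\|_F .
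\]
Substituting the value of $\mu$ completes the proof.
\end{proof}

Suppose that $L\le s/2$ and $2C_0s\log N\le M<sL/2$. Taking $k$ as large as possible, Theorems \ref{lower} and \ref{upper} give, with high probability and for all $\alpha>1$,
\[
\frac{\alpha s}{10M}\le C_{\rm cond}(\alpha)\le5+C_1\,\frac{\alpha s}{M}\,\log N\sqrt{\log 2L},
\]
where $C_1$ is absolute. Combining this with Corollary \ref{count}, a bounded constant at condition number $\alpha$ costs $s\min(\alpha,L)$ measurements, up to logarithmic factors. By comparison, an isometry constant of size $1/\alpha$, as the condition in \cite{Han} requires, takes at least on the order of $\alpha^2s$ Gaussian rows.

\section{Discussion}
The experiments in \cite{Han} use a $300\times1000$ Gaussian matrix and $L=10$, so $\spark(\Phi)=301$ almost surely. The algebraic bound (\ref{limit}) then allows $s\le154$. By Theorem \ref{main}, a subspace decoder with an error bound free of the condition number exists exactly when $s\le27$. At high signal-to-noise ratio, Theorem \ref{snr} raises this limit to $s\le36$. These limits concern worst-case noise, and they are consistent with the success of subspace methods on random noiseless instances at much larger sparsity.

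Two points remain open. The bounds on $C_{\rm cond}(\alpha)$ differ by logarithmic factors. Also, the decoder of Theorem \ref{upper} uses exhaustive search, and we do not know whether its bound can be attained in polynomial time when $M$ is much smaller than $sL$.

\begin{thebibliography}{99}
\bibitem{Chen} J.~Chen and X.~Huo, ``Theoretical results on sparse representations of multiple-measurement vectors,'' \emph{IEEE Trans. Signal Process.}, vol.~54, 2006.
\bibitem{Davies} M.~E. Davies and Y.~C. Eldar, ``Rank awareness in joint sparse recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Eldar} Y.~C. Eldar and M.~Mishali, ``Robust recovery of signals from a structured union of subspaces,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{Foucart} S.~Foucart, ``Recovering jointly sparse vectors via hard thresholding pursuit,'' in \emph{Proc. SampTA}, 2011.
\bibitem{SSMP} J.~Kim, J.~Wang, L.~T. Nguyen, and B.~Shim, ``Joint sparse recovery using signal space matching pursuit,'' arXiv:1912.12804.
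\bibitem{Kim} J.~M. Kim, O.~K. Lee, and J.~C. Ye, ``Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Lee} K.~Lee, Y.~Bresler, and M.~Junge, ``Subspace methods for joint sparse recovery,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Petrosyan} A.~Petrosyan, H.~Tran, and C.~Webster, ``Reconstruction of jointly sparse vectors via manifold optimization,'' arXiv:1811.08778.
\bibitem{Han} N.~Han, S.~Li, and J.~Lu, ``Orthogonal subspace based fast iterative thresholding algorithms for joint sparsity recovery,'' arXiv:2101.09082, 2021.
\bibitem{Bourrier} A.~Bourrier, M.~E. Davies, T.~Peleg, P.~P\'erez, and R.~Gribonval, ``Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{Kirszbraun} M.~D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol.~22, 1934.
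\bibitem{Derezinski} M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu, ``Unbiased estimators for random design regression,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.
\bibitem{Blekherman} G.~Blekherman, S.~S. Dey, K.~Shu, and S.~Sun, ``Hyperbolic relaxation of $k$-locally positive semidefinite matrices,'' \emph{SIAM J. Optim.}, vol.~32, 2022.
\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{Zhang} Z.~Zhang and B.~D. Rao, ``Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~5, 2011.
\bibitem{Axiotis} K.~Axiotis and M.~Sviridenko, ``Sparse convex optimization via adaptively regularized hard thresholding,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\end{thebibliography}

\end{document}
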